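# A Cube-Root Law for Quantum Neural Networks without an Ancillary Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network that applies an arbitrary unitary to a $d$-dimensional input and measures a Pauli operator needs an ancillary qubit to represent a general observable exactly. We determine, up to constant factors, how much accuracy is lost without that qubit when the target is traceless and has norm at most one. On any dataset of $N$ states, every local minimum of the mean squared loss over the unitary group has loss at most of order $\min\{N/d^2,d^{-2/3}\}$. For $N\ge12$, this order is attained by the global minimum on some datasets and by false traps on others. In the same range, the worst case of the best maximum error on $N$ states has order $\min\{\sqrt N/d,\,[\ln(e+Nd^{-4/3})/d]^{1/3},\,1\}$. With replicas, one circuit can be accurate on all inputs at once. The worst-case error has order $1/d$ for two pure replicas and targets of any trace, and order $d^{-(k-1)/3}$ for a fixed number $k\ge2$ of mixed replicas, traceless targets and large $d$.

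---

A unitary circuit cannot change the spectrum of the operator measured after it. Wu, Yao, Zhang and Zhai [1] observed that this limits a quantum neural network (QNN) at any depth. They showed that the limit disappears when the inputs span at most half of the Hilbert space. One ancillary qubit ensures this, and so do three replicas of a pure input, while two replicas narrowly fail.

Later work showed that random mixtures of circuits reach every observable majorized by the readout [2]. Bashir *et al.* [3] proved that unitary circuits, their mixtures and general channels form a strict hierarchy, and computed loss floors for Haar-random single-qubit inputs. Training can also end in a false trap, meaning a local minimum that is not global [4], even when all unitaries are available [5].

Here we ask how large the spectral obstruction can be on the worst dataset. For a traceless target, we find that it is exponentially small in the number of qubits, even if the data span the whole space. The worst root-mean-square error has order $d^{-1/3}$, and every local minimum obeys this bound. Thus, for readouts on a bounded number of qubits, the two lower levels of the hierarchy in [3] have asymptotically equal loss on every dataset. To our knowledge, no such bound was known, even for the global minimum. We then find the sharp orders for the maximum error and for networks with replicas.

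Related rounding problems appear in approximate Lyapunov theorems [6] and in quantum discrepancy [7], with different constraints and error measures. The idea of bounding a relaxation gap through second-order conditions comes from low-rank semidefinite programming [8,9]. The use of a regularized maximum to obtain logarithms of Spencer's type [10] follows [11].

**Results.** Let $d=2^n$ with $n\ge3$. A dataset consists of $N$ density matrices $\rho^l$ on $\mathbb C^d$, with repetitions allowed, and labels $y^l\in[-1,1]$. It has *target* $O$ if $y^l=\operatorname{Tr}\rho^lO$ for all $l$.

The readout $M_0$ is a non-scalar Hermitian operator with $\|M_0\|\le1$. Let $g$ be the smaller of the multiplicities of its largest and smallest eigenvalues. A readout acting on $n_0$ qubits has $g\ge2^{n-n_0}$. As in [1], the circuit is deep enough to realize every unitary. Training therefore selects $M\in\mathcal M=\{U^\dagger M_0U\}$ to minimize

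$$\mathcal L(M)=\frac1N\sum_l\delta_l^2,\qquad \delta_l=\operatorname{Tr}\rho^lM-y^l .$$

Let $\mathcal K$ be the convex hull of $\mathcal M$.

For the *Pauli readout* of [1], $g=d/2$ and $\mathcal M$ consists of the traceless Hermitian operators with $M^2=I$. The set $\mathcal K$ consists of all traceless Hermitian $O$ with $\|O\|\le1$. The trace condition is needed because every $M\in\mathcal M$ returns zero on the input $I/d$.

Call $M\in\mathcal M$ *stable* for a function $F$ if, for every anti-Hermitian $G$, the function $t\mapsto F(e^{-tG}Me^{tG})$ has zero first derivative and nonnegative second derivative at $t=0$. Every local minimum is stable. Below, $c$ and $C$ are positive absolute constants, and $\|\cdot\|_1$ is the trace norm.

**Theorem 1.** Put $\Lambda(N,x)=\min\{N/x^2,\,x^{-2/3}\}$.

(a) On any dataset with target in $\mathcal K$, every stable point of $\mathcal L$ satisfies $\mathcal L(M)\le21\Lambda(N,g)$. For arbitrary labels in $[-1,1]$, every stable point satisfies $\mathcal L(M)\le\min_{\mathcal K}\mathcal L+32g^{-1/2}$.

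(b) For the Pauli readout and $N\ge12$, some dataset with target in $\mathcal K$ has $\min_{\mathcal M}\mathcal L\ge c\Lambda(N,d)$.

(c) For the Pauli readout and $N\ge12$, some dataset with $\min_{\mathcal M}\mathcal L=0$ has a strict local minimum on $\mathcal M$ with $\mathcal L\ge c\Lambda(N,d)$.

In (b) and (c), all inputs can be taken pure if $N\ge2d$.

*Obstruction.* We begin with (b), which explains the exponent. It uses two facts.

First, let $M$ be Hermitian on $\mathbb C^D$ with $M^2=I$. Let $O$ be Hermitian and vanish on an $r$-dimensional subspace $K$. Write $X$ and $Y$ for the compressions of $M$ to $K$ and $K^\perp$. The squared Hilbert–Schmidt norm of an off-diagonal block of $M$ equals both $r-\operatorname{Tr}X^2$ and $D-r-\operatorname{Tr}Y^2$. Since $\operatorname{Tr}Y^2\ge2\operatorname{Tr}MO-\operatorname{Tr}O^2$, we get

$$\operatorname{Tr}X^2\ge r-(D-r-\operatorname{Tr}O^2)-2\operatorname{Tr}O(O-M).\tag{1}$$

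Second, let $X$ be Hermitian on $\mathbb C^s\otimes\mathbb C^t$, and let $X_u=\langle u|X|u\rangle$ act on $\mathbb C^t$. For a Haar-random unit vector $u\in\mathbb C^s$,

$$\mathbb E_u\operatorname{Tr}X_u^2=\frac{\operatorname{Tr}X^2+\operatorname{Tr}[(\operatorname{Tr}_1X)^2]}{s(s+1)}\ge\frac{\operatorname{Tr}X^2}{s(s+1)}.\tag{2}$$

When $s$ is a power of two, $\mathbb C^s$ has $s+1$ mutually unbiased bases, and their $s(s+1)$ vectors form a 2-design $\mathcal D_s$ [12]. So (2) also holds for $u$ uniform in $\mathcal D_s$.

Now let $s\ge2$ be a power of two, let $r=st\le d/2$, and choose $K\cong\mathbb C^s\otimes\mathbb C^t$ inside $\mathbb C^d$. Split $K^\perp$ into two orthogonal halves with projections $\Pi_\pm$. Take the target $O=\Pi_+-\Pi_-$ and the states $\tau_\pm=2\Pi_\pm/(d-r)$.

If $\eta$ is the mean absolute error of $M$ on $\tau_\pm$, then $\operatorname{Tr}O(O-M)=(d-r)\eta$. Hence (1) gives $\operatorname{Tr}X^2\ge r-2\eta d$, and so

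$$\eta\ge\frac r{4d}\qquad\text{or}\qquad\operatorname{Tr}X^2\ge\frac r2.\tag{3}$$

For $t=1$, the network thus pays either about $r/d$ outside $K$ or about $r^{-1/2}$ inside it. The two costs meet at $r\approx d^{2/3}$.

To prove (b), take $t=1$ and let $s$ be the largest power of two with $s(s+1)\le N/2$ and $s\le d^{2/3}$. Then $2\le s\le d/2$. Use two groups of inputs, $\{\tau_+,\tau_-\}$ and $\mathcal D_s$. Repeat each group as often as fits into $N/2$ entries, so that each fills at least $N/4$. Fill the remaining entries from the second group. By (2) and (3),

$$\mathcal L\ge\frac{\eta^2}4+\frac{\operatorname{Tr}X^2}{4s(s+1)}\ge\min\Big\{\frac{s^2}{64d^2},\frac1{8(s+1)}\Big\}\ge c\Lambda(N,d).$$

If $N\ge2d$, replace $\tau_\pm$ by orthonormal bases of the ranges of $\Pi_\pm$. The mean squared error on these vectors is again at least $\eta^2$. ∎

*Local Minima.* All our upper bounds for finite datasets come from one inequality.

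**Lemma.** Let $F$ be twice continuously differentiable near $M$ in the space of Hermitian matrices, with the Hilbert–Schmidt inner product. Let $R$ be its gradient at $M$. Suppose its Hessian form $Q$ at $M$ has eigenvalues $q_1\ge q_2\ge\dots\ge0$, and extend this list by zeros. If $M\in\mathcal M$ is stable for $F$, then for every $O\in\mathcal K$,

$$\operatorname{Tr}R(M-O)\le8\sum_{i\ge1}q_{ig}+4\sum_{i\ge1}\min\Big\{q_{2i^2},\frac{\|R\|_1}g\Big\}.\tag{4}$$

*Proof.* The first derivative along $e^{-tG}Me^{tG}$ is $\operatorname{Tr}([R,M]G)$. It vanishes for all $G$, so $R$ commutes with $M$. Take a joint eigenbasis, with eigenvalues $R_\alpha$ and $M_\alpha$, and put $Z=[M,G]$. The second derivative is

$$Q(Z)+\operatorname{Tr}R[Z,G]=Q(Z)-\sum_{M_\alpha\ne M_\gamma}\frac{R_\alpha-R_\gamma}{M_\alpha-M_\gamma}|Z_{\alpha\gamma}|^2,\tag{5}$$

where the sum is over ordered pairs. Here $Z$ can be any Hermitian matrix with $Z_{\alpha\gamma}=0$ whenever $M_\alpha=M_\gamma$.

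Fix $x$ strictly between the extreme eigenvalues of $M$, and let $P_x$ project onto the eigenvalues above $x$. List the eigenvalues of $R$ as $a_1\ge a_2\ge\cdots$ on the range of $P_x$ and as $b_1\le b_2\le\cdots$ on its kernel. Both lists have at least $g$ entries.

Consider the matrices $Z$ that only couple the first $i$ vectors of the first list to the first $j$ vectors of the second. They form a real space of dimension $2ij$. If $a_i>b_j$, every relevant quotient in (5) is at least $(a_i-b_j)/2$. Stability then gives $Q(Z)\ge\frac12(a_i-b_j)\operatorname{Tr}Z^2$ on this space. By the min–max principle,

$$a_i-b_j\le2q_{2ij}.\tag{6}$$

This inequality is trivial when $a_i\le b_j$.

Take $j=\lceil g/2\rceil$. The sequence $b_k-a_k$ is nondecreasing, so

$$(g-j+1)(b_j-a_j)\le\sum_{k=j}^g(b_k-a_k)\le\|R\|_1 .$$

Together with (6), this yields

$$a_i-b_i=(a_i-b_j)+(a_j-b_i)+(b_j-a_j)\le4q_{ig}+2\|R\|_1/g .$$

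Also $a_i-b_i\le2q_{2i^2}$ by (6). Therefore

$$(a_i-b_i)_+\le4q_{ig}+2\min\{q_{2i^2},\|R\|_1/g\}.$$

Among projections $P'$ of the same rank as $P_x$, the value $\operatorname{Tr}RP'$ is minimized by exchanging $a_i$ for $b_i$ whenever $a_i>b_i$. Thus $\operatorname{Tr}R(P_x-P')\le\sum_i(a_i-b_i)_+$. For any unitary $V$,

$$M-V^\dagger MV=\int(P_x-V^\dagger P_xV)\,dx,$$

over an interval of length at most 2. This proves (4) for $O\in\mathcal M$, and convex combinations give it on $\mathcal K$. ∎

We now prove Theorem 1(a). For $F=\mathcal L/2$,

$$R=\frac1N\sum_l\delta_l\rho^l,\qquad Q(Z)=\frac1N\sum_l(\operatorname{Tr}\rho^lZ)^2 .$$

Hence $\|R\|_1\le\sqrt{\mathcal L}$, $\sum_kq_k\le1$, and $q_k=0$ for $k>N$. In particular, $\sum_iq_{ig}\le1/g$ and $q_{2i^2}\le1/(2i^2)$. Since $\int_0^\infty\min\{1/(2x^2),\theta\}\,dx=\sqrt{2\theta}$, the Lemma gives

$$\operatorname{Tr}R(M-O)\le\frac8g+\sqrt{\frac{32\|R\|_1}g}.\tag{7}$$

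If $O$ is the target, the left side equals $\mathcal L$. Writing $\mathcal L=xg^{-2/3}$, we get $x\le8+\sqrt{32}\,x^{1/4}$, which forces $x\le20$.

Next we use the rank of $Q$. The first sum in (4) vanishes if $N<g$, so it is always at most $N/g^2$. The second has at most $\sqrt{N/2}$ nonzero terms. Thus $\mathcal L\le8N/g^2+\sqrt{8N\mathcal L}/g$, which forces $\mathcal L\le21N/g^2$.

For arbitrary labels, convexity gives $\mathcal L(M)-\mathcal L(O)\le2\operatorname{Tr}R(M-O)$. Since $\|R\|_1\le2$, the last claim follows from (7). ∎

The exponent $2/3$ is specific to targets that nearly saturate the readout. Suppose the readout is Pauli and the traceless target has $\|O\|\le1-\gamma$, with $0<\gamma\le1$. Subtracting a multiple of $\operatorname{Tr}M$ from $F$ lets us replace $\|R\|_1$ in (7) by $\nu=\|R-\lambda I\|_1$, where $\lambda$ is a median eigenvalue of $R$. Some $M'\in\mathcal M$ has $\operatorname{Tr}RM'=-\nu$. Applying (7) to $O+\gamma M'\in\mathcal K$ gives

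$$\mathcal L\le8/g+\sqrt{32\nu/g}-\gamma\nu\le32/(\gamma d).$$

In particular, suppose the output may be multiplied by 4 and shifted by $\operatorname{Tr}O/d$. Then every stable point has loss at most $C/d$, for every target of norm at most one and any trace.

*Traps.* We prove Theorem 1(c). Choose a basis with $M|i,\pm\rangle=\pm|i,\pm\rangle$ for $1\le i\le d/2$, and set

$$r=\big\lfloor\min\{\sqrt N/2,\,d^{2/3}/4\}\big\rfloor\ge1,\qquad z=(d-r)/2\ge3d/8 .$$

Obtain the target $O\in\mathcal M$ from $M$ by reversing the signs for $i\le r$. The first group of inputs consists of

$$\sigma_\pm=\frac1z\Big(\sum_{i>r}|i,\pm\rangle\langle i,\pm|+\frac12\sum_{i\le r}|i,\mp\rangle\langle i,\mp|\Big),$$

on which $M$ has errors $\mp r/z$. The second consists of the $2r^2$ vectors $(|i,+\rangle+\omega|j,-\rangle)/\sqrt2$ with $i,j\le r$ and $\omega\in\{1,\mathrm i\}$. On these $M$ has zero error.

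Repeat the groups as in (b). Each $\sigma_\pm$ then has the same weight $w\in[1/8,1/4]$, and each vector has weight at least $1/(8r^2)$. Therefore

$$\mathcal L(M)=2wr^2/z^2\ge r^2/d^2\ge c\Lambda(N,d).$$

Put $\theta=wr/z^2$. The gradient $R$ is diagonal, so $M$ is a critical point. The eigenvalue of $R$ on $|i,\pm\rangle$ is $\pm\theta/2$ for $i\le r$ and $\mp\theta$ otherwise. With $Z_{ij}=\langle i,+|Z|j,-\rangle$, the second derivative (5) is at least

$$\Big(\frac1{8r^2}-\theta\Big)\sum_{i,j\le r}|Z_{ij}|^2+\frac\theta2\sum_{\max(i,j)>r}|Z_{ij}|^2 .$$

Since $\theta<2r/d^2\le1/(32r^2)$, this form is positive definite. So $M$ is a strict local minimum.

If $N\ge2d$, replace each $\sigma=\sigma_\pm$ by the $d/2$ vectors $\sum_\alpha\sqrt{\sigma_{\alpha\alpha}}\,e^{4\pi\mathrm i\alpha k/d}|\alpha\rangle$, $1\le k\le d/2$. Here $\alpha=1,\dots,d/2$ enumerates the basis vectors in its support. These states average to $\sigma$ and have the same error as $\sigma$ at $M$, so the argument is unchanged. ∎

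*Maximum Error.* We next require accuracy on every input in the dataset.

**Theorem 2.** Put

$$E(N,x)=\min\Big\{\frac{\sqrt N}x,\ \Big[\frac{\ln(e+Nx^{-4/3})}x\Big]^{1/3},\ 1\Big\}.$$

For any dataset with target in $\mathcal K$, some $M\in\mathcal M$ has $\max_l|\delta_l|\le CE(N,g)$. For the Pauli readout and $N\ge12$, some dataset with target in $\mathcal K$ forces $\max_l|\delta_l|\ge cE(N,d)$ for every $M\in\mathcal M$.

For the Pauli readout and a traceless target, forcing a constant error therefore takes a dataset whose size is doubly exponential in $n$.

*Proof of the upper bound.* Let $x_1,\dots,x_{2N}$ list the signed errors $\pm\delta_l$. For parameters $\beta,B>0$, consider the Bose–Einstein potential

$$F(M,\mu)=\mu-\frac1{\beta B}\sum_\alpha\ln\big(1-e^{-\beta(\mu-x_\alpha)}\big),\qquad\mu>\max_\alpha x_\alpha .$$

It diverges as $\mu\to\infty$ and as $\mu-\max_\alpha x_\alpha\to0$. Since $\mathcal M$ is compact, it has a joint minimizer $(M,\mu)$. Its derivatives are

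$$p_\alpha:=\frac{\partial F}{\partial x_\alpha}=\frac1{B\,(e^{\beta(\mu-x_\alpha)}-1)},\qquad\frac{\partial^2F}{\partial x_\alpha^2}=\beta p_\alpha(1+Bp_\alpha).$$

Stationarity in $\mu$ gives $\sum_\alpha p_\alpha=1$.

Now hold $\mu$ fixed. Then $M$ is stable, $\|R\|_1\le1$, and $\operatorname{Tr}R(M-O)=\sum_\alpha p_\alpha x_\alpha$. Average the identity $\mu=x_\alpha+\beta^{-1}\ln(1+1/(Bp_\alpha))$ with weights $p_\alpha$. By Jensen's inequality,

$$\max_l|\delta_l|<\mu\le\operatorname{Tr}R(M-O)+\beta^{-1}\ln(1+2N/B).\tag{8}$$

The Hessian is

$$Q(Z)=\sum_\alpha\beta p_\alpha(1+Bp_\alpha)\,(\operatorname{Tr}\rho^{l(\alpha)}Z)^2,$$

where $l(\alpha)$ is the input associated with $x_\alpha$. It has rank at most $N$. The $k$ terms with the largest $p_\alpha$ form a part of rank at most $k$, and all other terms have $p_\alpha\le1/(k+1)$. Weyl's inequality therefore gives

$$\sum_{j>k}q_j\le\beta\Big(1+\frac B{k+1}\Big).$$

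Take $k=\lfloor g/2\rfloor$ and compare $q_{ig}$ with the average of $q_j$ over $(i-1)g+k<j\le ig$. Then take $k=i^2$ and compare $q_{2i^2}$ with the average over $i^2<j\le2i^2$. This gives

$$\sum_iq_{ig}\le\frac{2\beta}g\Big(1+\frac{2B}g\Big),\qquad q_{2i^2}\le\frac\beta{i^2}+\frac{\beta B}{i^4}.\tag{9}$$

We combine (4), (8) and (9) for two choices of parameters.

First take $B=N$ and $\beta=g/\sqrt N$. The first term of (4) vanishes if $N<g$, and is at most $48\sqrt N/g$ otherwise. The second term is at most $4\sqrt N/g$ by the rank bound. The logarithmic term of (8) is $(\ln3)\sqrt N/g$. So the error is at most $54\sqrt N/g$.

Next put $\ell=\ln(e+Ng^{-4/3})$ and $\varepsilon=(\ell/g)^{1/3}$. The error never exceeds 2, so we may assume $\varepsilon\le1$. Take $\beta=\varepsilon^2g$ and $B=g/\varepsilon$. Then $N/B\le\ell^{1/3}e^\ell$, so the logarithmic term is at most $3\ell/\beta=3\varepsilon$. The first term of (4) is at most $48\varepsilon$. Splitting the second sum at $r=\lceil\varepsilon g\rceil\le2\varepsilon g$ bounds the second term by

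$$4\Big(\frac rg+\frac\beta r+\frac{\beta B}{r^3}\Big)\le16\varepsilon .$$

So the error is at most $67\varepsilon$. ∎

*Proof of the lower bound.* If $N<162\,d^{4/3}$, then $E(N,d)\le C\sqrt{\Lambda(N,d)}$, and Theorem 1(b) suffices.

Otherwise let $t$ be the largest integer with $t\le d/4$ and $2d^{4/3}81^t\le N$. Then $(t/d)^{1/3}\ge cE(N,d)$. Let $s$ be the largest power of two not exceeding $\min\{(d/t)^{2/3},\,d/(2t)\}$. Then $s\ge2$ and $s\ge\frac14(d/t)^{2/3}$.

By the standard volume bound, the unit sphere of $\mathbb C^t$ has a $\frac14$-net $\mathcal N_t$ with at most $81^t$ points. For Hermitian $Y$, it satisfies

$$\|Y\|\le2\max_{v\in\mathcal N_t}|\langle v|Y|v\rangle|.\tag{10}$$

Use the target $\Pi_+-\Pi_-$ constructed above. As inputs take $\tau_\pm$ and all $u\otimes v$ with $u\in\mathcal D_s$ and $v\in\mathcal N_t$. There are at most $s(s+1)81^t+2\le N$ of them, and we pad the dataset by repetition.

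In the second case of (3), inequality (2) gives some $u\in\mathcal D_s$ with $\|X_u\|^2\ge1/(2s+2)$. By (3) and (10), the maximum error is at least

$$\min\Big\{\frac{st}{4d},\frac1{4\sqrt s}\Big\}\ge c\,(t/d)^{1/3}.\qquad∎$$

*Replicas.* Now let the circuit act on $k$ replicas of the input, with a Pauli readout and no ancilla. The sets $\mathcal M$ and $\mathcal K$ refer to dimension $D=d^k$.

**Theorem 3.** (a) For two pure replicas and Hermitian targets of any trace,

$$\frac2{d+1}\le\max_{\|O\|\le1}\ \min_{M\in\mathcal M}\ \max_\psi\big|\langle\psi^{\otimes2}|M-O|\psi^{\otimes2}\rangle\big|\le\frac Cd .$$

(b) For each $k\ge2$ there are constants $c_k,C_k>0$ such that, for all sufficiently large $d$,

$$c_kd^{-(k-1)/3}\le\max_{O\in\mathcal K}\ \min_{M\in\mathcal M}\ \max_\rho\big|\operatorname{Tr}\rho^{\otimes k}(M-O)\big|\le C_kd^{-(k-1)/3},$$

where $\rho$ ranges over all density matrices.

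*Proof of (a).* Let $S$ be the symmetric subspace, with projection $\Pi_S$ and dimension $D_S=d(d+1)/2$. Since $M$ is traceless, its Haar-averaged output is

$$\frac{\operatorname{Tr}\Pi_SM}{D_S}=-\frac{\operatorname{Tr}(I-\Pi_S)M}{D_S}\le\frac{d-1}{d+1}.$$

Taking $O=I$ proves the lower bound.

For the upper bound, let $A$ be the compression of $O$ to $S$, and let $P$ be a Haar-random projection of rank $d$ in $S$. For a unit vector $x\in S$, the variable $\|Px\|^2$ has the Beta$(d,D_S-d)$ distribution. Thus for $\|x\|\le1$,

$$\mathbb E\|Px\|^{2d}\le\prod_{i=0}^{d-1}\frac{d+i}{D_S+i}\le(4/d)^d .$$

By Markov's inequality, $\|Px\|^2>4\lambda/d$ has probability at most $\lambda^{-d}$.

Set $\lambda=2\cdot81^2$ and take a union bound over the vectors $\Pi_S(u\otimes v)$ and $A\Pi_S(u\otimes v)$ with $u,v\in\mathcal N_d$. The failure probability is at most $2^{1-d}<1$. The norm of a bilinear map is at most $(4/3)^2$ times its maximum on pairs of net points. Hence some $P$ satisfies

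$$\|Px\|,\ \|PAx\|\le C/\sqrt d\qquad\text{for every }x=\psi^{\otimes2}.$$

Let $S'$ be the kernel of $P$ in $S$, and let $A'$ be the compression of $A$ to $S'$. The spaces $S'$ and $S^\perp$ both have dimension $d(d-1)/2$. On $S'\oplus S^\perp$ we can therefore use the dilation of [1],

$$\begin{pmatrix}A'&\sqrt{I-A'^2}\\ \sqrt{I-A'^2}&-A'\end{pmatrix}.$$

On the range of $P$, use any traceless Hermitian involution $J$. The direct sum $M$ lies in $\mathcal M$, and its compression to $S$ is $(I-P)A(I-P)+J$. For $x=\psi^{\otimes2}$,

$$\langle x|O-M|x\rangle=2\operatorname{Re}\langle Px|PAx\rangle-\langle Px|A+J|Px\rangle,$$

which has modulus at most $C/d$. ∎

*Proof of (b).* The constants $c_k,C_k$ may change from line to line. For the upper bound, apply Theorem 2 with $g=d^k/2$ to the product vectors whose factors lie in $\mathcal N_d$. There are at most $81^{kd}$ of them, so the error on them is at most $C(kd/d^k)^{1/3}$. Applying (10) to one factor at a time extends this to all product vectors, at the cost of a factor $2^k$. Every $\rho^{\otimes k}$ is a mixture of these.

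For the lower bound, let $s=\lfloor d^{2/3}\rfloor$ and $t=d/2$. For large $d$, choose subspaces $K_1,\dots,K_k$ of dimensions $s,\dots,s,t$, spanned by disjoint sets of basis vectors. Let $\Pi_S$ now symmetrize $k$ factors. The restriction $V$ of $\sqrt{k!}\,\Pi_S$ to $K_1\otimes\dots\otimes K_k$ is an isometry. Its range $K$ has dimension $r=s^{k-1}t$.

Decompose the full space into the spans $H_\omega$ of the permutation orbits of basis strings. Each has dimension at most $k!$, and $K$ is the direct sum of the spaces $K\cap H_\omega$. Let $O$ vanish on $K$ and act as a scalar $o_\omega$ on each $H_\omega\cap K^\perp$. Move these scalars continuously from $-1$ to $1$, one at a time, until $\operatorname{Tr}O=0$. Then $O\in\mathcal K$ commutes with permutations, and

$$D-r-\operatorname{Tr}O^2\le k!,\qquad\sum_{\alpha,\gamma}|O_{\alpha\gamma}|\le k!\,D,\tag{11}$$

where the entries are taken in the product basis.

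Suppose $M$ has error at most $\varepsilon$ on every $\rho^{\otimes k}$. Let $Y$ be the average of $M-O$ under conjugation by permutations. The multilinear form $T(A_1,\dots,A_k)=\operatorname{Tr}Y(A_1\otimes\dots\otimes A_k)$ is symmetric, and $|T(\rho,\dots,\rho)|\le\varepsilon$. The polarization identity

$$k!\,T(\rho_1,\dots,\rho_k)=\sum_{W\subseteq\{1,\dots,k\}}(-1)^{k-|W|}\,T(\rho_W,\dots,\rho_W),\qquad\rho_W=\sum_{i\in W}\rho_i,$$

bounds $T$ by $C_k\varepsilon$ on all tuples of states. For unit vectors $u,v$, the operator $|u\rangle\langle v|$ is a combination of four states with coefficients of total modulus 2. So every matrix element of $Y$ between unit product vectors has modulus at most $C_k\varepsilon$.

This has two consequences. By (11), $|\operatorname{Tr}O(O-M)|=|\operatorname{Tr}OY|\le C_kD\varepsilon$. Also, $X=V^\dagger MV=V^\dagger YV$ has expectation of modulus at most $C_k\varepsilon$ in every unit product vector.

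Once $r\ge4\,k!$, inequalities (1) and (11) show that either $\varepsilon\ge c_kr/D$ or $\operatorname{Tr}X^2\ge r/2$. In the second case, apply (2) to each of the first $k-1$ factors. This gives a product vector $u$ with

$$\operatorname{Tr}X_u^2\ge\frac t{2(s+1)^{k-1}}.$$

An extreme eigenvector of $X_u$ then shows that $\varepsilon\ge c_ks^{-(k-1)/2}$. Both $r/D$ and $s^{-(k-1)/2}$ have order $d^{-(k-1)/3}$. ∎

**Conclusion and Outlook.** For a Pauli readout and traceless targets of norm at most one, the ancillary qubit of [1] removes a worst-case mean squared error of order $2^{-2n/3}$. Without the ancilla, the worst false trap has loss of the same order. Two pure replicas without an ancilla approximate every quartic target given by an operator of norm at most one, uniformly to order $2^{-n}$. Three pure replicas are exact [1]. For mixed inputs in large dimension, no fixed number of replicas is exact for all traceless targets, although each additional replica gains a factor of order $2^{-n/3}$.

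These results assume access to all unitaries and do not bound circuit depth or training time. For a parametrized circuit, Theorem 1(a) applies to any local minimum at which the parameters can move $M$ in every direction along $\mathcal M$. It remains open how much of the law survives at polynomial depth, and what the sharp rate is for readouts whose extreme eigenvalues have small multiplicity.
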